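\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\At}{A_\triangle}
\newcommand{\Et}{E_\triangle}
\renewcommand{\abstractname}{Summary}

\begin{document}

\title{Rediscretized Multigrid Reduction in Time with Anchored Relaxation: Mesh-Independent Convergence and the Sharp Depth Exponent for Dissipative Linear Hyperbolic Schemes of Odd Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multigrid reduction in time (MGRIT) with rediscretized coarse grids scales poorly on hyperbolic problems, and weighted relaxation has given only modest savings. We determine how far scalar weights can go. The coarse-level update is averaged with the restricted residual instead of the previous iterate, which we call anchored relaxation.

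Consider a linear symmetric hyperbolic system on the $d$-dimensional torus, with smooth coefficients that vary in space and time. Discretize it by $N_t$ steps of an explicit scheme of odd order $p$ that is dissipative of order $p+1$, with one further structural condition for systems. For every $\varepsilon>0$ we give a space-time multilevel cycle that uses only this scheme on all levels, converges at a rate independent of $N_t$, and has parallel depth $O(N_t^{p/(p+1)+\varepsilon})$. If $p\le d$, its work is a constant multiple of that of sequential time stepping. The exponent is sharp: for constant coefficients, no scalar weights, cycle or Krylov acceleration on this grid hierarchy give depth of smaller order than $N_t^{p/(p+1)}$.

With coarsening in time only, the same exponent is attained for strictly damping A-stable Runge--Kutta schemes of odd order, uniformly over all constant dissipative matrices, and is sharp for that class. For backward Euler the work is then $O(N_t^{1+\varepsilon})$ steps. The results are asymptotic, and the constants are large.
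\end{abstract}

\noindent\textbf{Keywords:} parallel-in-time, multigrid-reduction-in-time, weighted relaxation, hyperbolic systems, spatial coarsening, parallel depth

\section{Introduction}

Processor counts keep growing while the speed of a single processor does not. A simulation that has exhausted its spatial parallelism is therefore left with a chain of $N_t$ time steps, each waiting for the one before. Parallel-in-time methods try to shorten this chain; see \cite{GWZ} for a survey. Two of the most used are parareal \cite{LMT} and its multilevel relative, multigrid reduction in time (MGRIT) \cite{Fa}. Much of their appeal lies in rediscretization: a coarse grid is obtained by calling the user's own scheme with larger steps.

For hyperbolic problems, rediscretization is generally regarded as a failure. Two-level theory \cite{Do,So,SMHD} predicts slow convergence or divergence near the imaginary axis, and convergence deteriorates further as levels are added \cite{He}. Explicit schemes need spatial coarsening to stay stable, which brings losses of its own \cite{AGR}, and the iteration counts reported for them in \cite{Ho} grow under refinement. Smooth characteristic components prevent convergence that is robust in the coarsening factor \cite{DFKS}. The successful remedies abandon rediscretization in favor of optimized or modified semi-Lagrangian coarse operators \cite{DFFKM,DFKS}.

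Sugiyama, Schroder, Southworth and Friedhoff \cite{Su} keep rediscretization and put scalar weights into the relaxation. For advection with backward Euler and coarsening factor two, their V-cycle needs $30$, $44$, $67$ and more than $100$ iterations as the number of time points goes from $513$ to $4097$. The best weight lowers these counts to $24$, $35$, $52$ and $82$. The gain is real, but the growth remains. This raises the question of whether any choice of scalar weights gives an optimal multigrid method with a speedup that grows with $N_t$, and how large that speedup can be.

In this work we answer this question for dissipative schemes of odd order $p$. By \emph{depth} we mean the number of steps that must be taken one after another, which is $N_t$ for sequential time stepping.
\begin{itemize}
\item \emph{Upper bound} (Theorem~\ref{th:cost}). With the weights of Section~\ref{sec:method}, and with a fixed but large coarsening factor, cycle index and number of steps per propagator, rediscretized MGRIT converges at a mesh-independent rate and has depth $O(N_t^{p/(p+1)+\varepsilon})$. This holds for explicit schemes that satisfy (A1)--(A4) below, for periodic linear systems with smooth variable coefficients. Their work is linear in the number of space-time unknowns when $p\le d$. First-order schemes thus have linear work and depth $N_t^{1/2+\varepsilon}$ in every dimension. The rate and depth bounds also hold for strictly damping A-stable Runge--Kutta schemes applied to any constant dissipative matrix. These include the three schemes used in the convection-diffusion tests of \cite{Su}.
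\item \emph{Lower bounds} (Theorems~\ref{th:lower} and~\ref{th:lowerRK}). On these hierarchies no scalar weights give a smaller depth exponent in the worst case. For explicit constant-coefficient schemes, the speedup of a standard cycle run without pipelining is at most proportional to its number of iterations, whatever the weights.
\end{itemize}
We know of no earlier proof that multilevel MGRIT with rediscretized coarse grids converges independently of the mesh on a hyperbolic problem. There is no conflict with \cite{DFKS}, because our convergence factor depends on the coarsening factor.

The idea is simple. With coarsening factor $m$, the coarse grid damps smooth waves $m^p$ times faster than the fine grid, so about $m^p$ coarse visits are needed in any case. These visits also pay for an artificial damping that grows by a factor of about $m^p$ per level. After a fraction of about $1/(p+1)$ of the levels, this damping is so strong that no sequential coarse solve is needed.

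Several ingredients have precedents. Scaling the coarse propagator is the two-level $\theta$-parareal scheme of Ariel, Nguyen and Tsai \cite{ANT}. It amounts to a shift of the equation, as in Helmholtz preconditioning, where level-dependent shifts are also known \cite{EOV,CRV}. Hahne, Southworth and Friedhoff \cite{HSF} avoid the global coarsest solve by truncating it. Brandt and Yavneh \cite{BY} use weighted W-cycles to compensate for excess coarse-grid viscosity in steady flows. Our induction over levels follows the classical W-cycle argument \cite{Ha}, and our treatment of variable coefficients follows Kreiss \cite{Kr} and Lax and Nirenberg \cite{LN}.

Section~\ref{sec:method} defines the method and proves a multilevel convergence bound from a single inequality, the disc condition, which allows time-dependent, noncommuting propagators and spatial coarsening. Section~\ref{sec:verify} verifies this condition. Section~\ref{sec:results} gives the complexity results and the lower bounds. Three technical estimates are proved in the appendix. We report no experiments, and we do not claim that the parameters in our proofs are practical.

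\section{Multigrid-Reduction-in-Time (MGRIT) and anchored relaxation}\label{sec:method}

\subsection{Multilevel MGRIT method}

Consider the linear recurrence
\begin{equation}\label{eq:fine}
u_0=g_0,\qquad u_n=\Phi_{0,n}u_{n-1}+g_n,\quad n=1,\dots,N,
\end{equation}
on the time interval $[0,1]$, where $N\ge m$ is a power of the coarsening factor $m\ge2$. For $0\le\ell\le\log_mN$, level $\ell$ has $N_\ell=N/m^\ell$ steps of length $\delta_\ell=m^\ell/N$. Its propagators $\Phi_{\ell,n}$ act on a finite-dimensional complex inner product space $V_\ell$. Spatial interpolation is an isometry $J_\ell:V_{\ell+1}\to V_\ell$, applied at each time point, and restriction is $J_\ell^*$. Without spatial coarsening, $J_\ell=I$.

In the applications, $\Phi_{\ell,n}$ consists of $\nu$ steps of one fixed scheme with step size $\delta_\ell/\nu$. The fine problem then has $N_t=\nu N$ steps, which are merely grouped into blocks of $\nu$.

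Given a coarsest level $L\ge1$ and weights $\omega_0=1,\omega_1,\dots,\omega_{L-1}$ and $\omega_L=0$, define
\[
(A_\ell u)_0=u_0,\qquad (A_\ell u)_n=u_n-\omega_\ell\Phi_{\ell,n}u_{n-1},\quad n=1,\dots,N_\ell .
\]
Thus \eqref{eq:fine} reads $A_0u=g$, and $A_L=I$. Indices divisible by $m$ are C-points and the others are F-points. One iteration with cycle index $\gamma$ for $A_\ell u=g$, $\ell<L$, has four stages.
\begin{enumerate}
\item F-relaxation: in each interval of F-points, set $u_n\leftarrow\omega_\ell\Phi_{\ell,n}u_{n-1}+g_n$ in increasing order of $n$.
\item Form the C-point residual $r_n=(g-A_\ell u)_{mn}$.
\item Compute $v$ by $\gamma$ iterations for $A_{\ell+1}v=J_\ell^*r$, starting from zero. If $\ell+1=L$, set $v=J_\ell^*r$.
\item Set $u_{mn}\leftarrow u_{mn}+(I-J_\ell J_\ell^*)r_n+J_\ell v_n$, and repeat the F-relaxation.
\end{enumerate}
An iteration on level $0$ is called a cycle.

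\subsubsection{Anchored variant of weighted relaxation}

The weighted update of \cite{Su} and the update in stage 1 are, respectively,
\begin{align*}
u_n&\leftarrow\omega(\Phi u_{n-1}+g_n)+(1-\omega)u_n,\\
u_n&\leftarrow\omega(\Phi u_{n-1}+g_n)+(1-\omega)g_n .
\end{align*}
The second averages with a fixed anchor, as in Halpern's iteration \cite{Hal}, and on a coarse level this anchor is the restricted residual. It changes the coarse equations but not the fine solution. On level $L-1$, stage 4 reduces to ordinary C- and F-relaxation, so no level is solved sequentially.

The weights depend on one parameter $K\ge2$. We take
\begin{equation}\label{eq:param}
L=\min\{\ell:(Km)^\ell\ge2N\},\qquad
\omega_\ell=e^{-(K^\ell-1)\delta_\ell}\ \ (\ell<L),\qquad
\gamma=\big\lceil2K\log(10^4K^2m)\big\rceil .
\end{equation}
Note that $1\le L\le\log_mN$.

\subsection{Convergence estimate for MGRIT with anchored relaxation}

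\subsubsection{The disc condition}

The ideal and the actual coarse propagators are
\[
F_{\ell,n}=\Phi_{\ell,mn}\cdots\Phi_{\ell,mn-m+1},\qquad
\Psi_{\ell,n}=J_\ell\Phi_{\ell+1,n}J_\ell^* .
\]

\begin{definition}
Let $K\ge2$, $\beta\ge0$ and $\rho=1-1/K$. The hierarchy satisfies the \emph{disc condition} with constants $K,\beta$ if, for all $\ell$ and $n$, we have $\|\Phi_{\ell,n}\|\le e^{\beta\delta_\ell}$ and
\begin{equation}\label{eq:disc}
\|\Psi_{\ell,n}+\tau(F_{\ell,n}-\Psi_{\ell,n})\|\le e^{\beta\delta_{\ell+1}}
\qquad\text{for all }\tau\in\mathbb C\text{ with }|\tau|\le1/\rho .
\end{equation}
\end{definition}

For scalars and $\beta=0$, \eqref{eq:disc} says $|F-\Psi|\le\rho(1-|\Psi|)$, which is the familiar two-level bound of \cite{Do,So}. The condition is local in time and does not involve the weights.

Assume the disc condition for the rest of this section. Multiply every vector at time $t$, on every level, by $e^{-(\beta+1)t}$. This turns the algorithm into the same algorithm with $\omega_\ell\Phi_{\ell,n}$ replaced by
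\[
\Theta_{\ell,n}=e^{-(\beta+1)\delta_\ell}\omega_\ell\Phi_{\ell,n},
\qquad \|\Theta_{\ell,n}\|\le e^{-K^\ell\delta_\ell}<1 .
\]
We work in these variables until Theorem~\ref{th:main}, and keep the name $A_\ell$. Fix $\ell<L$, write $J=J_\ell$, and put
\[
F_n'=\Theta_{\ell,mn}\cdots\Theta_{\ell,mn-m+1},\qquad \Psi_n'=J\Theta_{\ell+1,n}J^* .
\]
The first lemma says that the damping may grow by a factor $K$ per level at no cost.

\begin{lemma}\label{lem:anchor}
$\|\Psi'_n+\tau(F'_n-\Psi'_n)\|\le1$ whenever $|\tau|\le1/\rho$.
\end{lemma}
\begin{proof}
Let $F$ and $\Psi$ denote $F_{\ell,n}$ and $\Psi_{\ell,n}$ multiplied by $e^{-\beta\delta_{\ell+1}}$, and let $w=e^{-K^\ell\delta_{\ell+1}}$. Then $F'_n=wF$. If $\ell+1=L$, then $\Psi'_n=0$ and $w\le e^{-2/K}\le\rho$ by the choice of $L$, which gives the claim.

If $\ell+1<L$, then $\Psi'_n=w^K\Psi$, and
\[
\Psi'_n+\tau(F'_n-\Psi'_n)=\alpha\Psi+\tau w(F-\Psi),\qquad \alpha=w^K+\tau(w-w^K).
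\]
Since $1-w^K\le K(1-w)$, we have $0\le w-w^K\le\rho(1-w^K)$, so $|\alpha|\le1$. By \eqref{eq:disc}, $\|\alpha'\Psi+\tau w(F-\Psi)\|\le1$ for every $\alpha'$ of modulus one, and $\alpha$ is a convex combination of such numbers.
\end{proof}

\subsubsection{Two-level error propagator}

Let $\At$ and $B$ be the unit block lower bidiagonal operators on the C-points with subdiagonal entries $-F'_n$ and $-\Psi'_n$. Thus $\At$ is the Schur complement of $A_\ell$, and
\begin{equation}\label{eq:B}
B=(I-JJ^*)+JA_{\ell+1}J^* .
\end{equation}
Put $D=B-\At$. With an exact coarse solve, the C-point error propagator would be $\Et=I-B^{-1}\At=B^{-1}D$.

Each of $A_\ell$, $\At$ and $B$ is the identity minus a strict contraction. For such an operator $X$, define
\[
\|u\|_X^2=\Rea\ip{Xu}{u},\qquad
\|r\|_{X,*}=\sup_{u\ne0}\frac{|\ip ru|}{\|u\|_X},\qquad
[W]_X=\sup_{u,v\ne0}\frac{|\ip{Wu}{v}|}{\|u\|_X\|v\|_X},
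\]
and let $\|W\|_X$ be the operator norm induced by $\|\cdot\|_X$. From the definitions,
\begin{equation}\label{eq:rules}
\|u\|_X\le\|Xu\|_{X,*},\qquad \|W\|_X\le[XW]_X,\qquad [WW']_X\le[W]_X\|W'\|_X .
\end{equation}
We also use polarization: on a complex inner product space, a sesquilinear form with $|b(u,u)|\le C\|u\|^2$ satisfies $|b(u,v)|\le2C\|u\|\|v\|$.

\begin{lemma}\label{lem:two}
We have $[D]_B\le2\rho$, $\|v\|_B^2\le K\|v\|_{\At}^2$ for all $v$, and $\|\Et^k\|_B\le8\rho^k$ for all $k\ge0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:anchor}, $B-\tau D$ is the identity minus a contraction when $|\tau|\le1/\rho$. Hence $\Rea\ip{(B-\tau D)v}{v}\ge0$. Choosing the phase of $\tau$ gives $|\ip{Dv}{v}|\le\rho\|v\|_B^2$, and the first two claims follow.

Fix $r$. Since $\Et$ is nilpotent,
\[
f(\tau)=\ip{(B-\tau D)^{-1}r}{r}=\sum_{k\ge0}\tau^k\ip{\Et^kB^{-1}r}{r}
\]
is a polynomial. Its real part is nonnegative on $|\tau|\le1/\rho$, and $|f(0)|\le\|r\|_{B,*}^2$ by \eqref{eq:rules}. For $k\ge1$, the $k$th coefficient of $f$ is $2\rho^k$ times the $k$th Fourier coefficient of the nonnegative function $\Rea f(e^{\ii t}/\rho)$, whose mean is $\Rea f(0)$. Therefore
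\[
|\ip{\Et^kB^{-1}r}{r}|\le2\rho^k\|r\|_{B,*}^2\qquad(k\ge0).
\]
This is Carath\'eodory's coefficient inequality. Polarization gives $\|\Et^kB^{-1}r\|_B\le4\rho^k\|r\|_{B,*}$. Taking $r=Dv$ yields $\|\Et^{k+1}v\|_B\le8\rho^{k+1}\|v\|_B$.
\end{proof}

\subsubsection{Multilevel convergence analysis}

Let $E_\ell$ be the error propagator of one iteration on level $\ell$, with $E_L=0$, and set
\[
\eta_\ell=[A_\ell E_\ell^\gamma]_{A_\ell}.
\]
We show by downward induction that $\eta_\ell\le1/(48K)$. This holds for $\ell=L$. Fix $\ell<L$ and assume it for $\eta=\eta_{\ell+1}$.

Let $R_I$ be injection to the C-points and $P$ ideal interpolation, so that $R_IP=I$ and $A_\ell P=R_I^*\At$. By \eqref{eq:B}, stages 3 and 4 add $(I-Z)B^{-1}r$ to the C-point values, where $Z=JE_{\ell+1}^\gamma J^*$. Consequently
\begin{equation}\label{eq:Ehat}
E_\ell=P\widehat ER_I,\qquad
\widehat E=\Et+Z(I-\Et),\qquad
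A_\ell E_\ell^k=R_I^*\At\widehat E^kR_I\quad(k\ge1).
\end{equation}
Again by \eqref{eq:B}, $BZ=JA_{\ell+1}E_{\ell+1}^\gamma J^*$ and $\|J^*v\|_{A_{\ell+1}}\le\|v\|_B$. Hence $\|Z\|_B\le[BZ]_B\le\eta$. Also $\|\Et\|_B\le[D]_B\le2$, so $\|Z(I-\Et)\|_B\le3\eta$.

By Lemma~\ref{lem:two}, the norm $\sup_{k\ge0}\rho^{-k}\|\Et^kv\|_B$ lies between $\|v\|_B$ and $8\|v\|_B$, and $\Et$ has norm at most $\rho$ in it. So $\widehat E$ has norm at most $\rho+24\eta\le1-1/(2K)$ in it, and
\[
\|\widehat E^k\|_B\le8\Big(1-\frac1{2K}\Big)^k .
\]
Next, $B\widehat E=D+BZ(I-\Et)$ gives $\|\widehat E\|_B\le[B\widehat E]_B\le2+3\eta\le3$. Since $\At=B-D$, it follows that $[\At\widehat E]_B\le3+2\cdot3=9$.

Finally, Lemma~\ref{lem:inject} in the appendix gives $\|R_Iu\|_{\At}^2\le m\|u\|_{A_\ell}^2$, and so $\|R_Iu\|_B^2\le Km\|u\|_{A_\ell}^2$. Inserting these bounds in \eqref{eq:Ehat}, we obtain
\begin{equation}\label{eq:level}
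[A_\ell E_\ell^k]_{A_\ell}\le72Km\Big(1-\frac1{2K}\Big)^{k-1},\qquad k\ge1 .
\end{equation}
For $k=\gamma$ the right side is at most $72Km\,e^{1/4}/(10^4K^2m)<1/(48K)$. This closes the induction and leads to the following result, stated in the original variables.

\begin{theorem}\label{th:main}
Assume the disc condition with constants $K,\beta$, and choose the parameters by \eqref{eq:param}. Let $r^{(0)}$ be the initial residual and $e^{(k)}$ the error after $k\ge1$ cycles. Then
\[
\max_n\|e^{(k)}_n\|\le72\,e^{\beta+1}Km\Big(1-\frac1{2K}\Big)^{k-1}\sum_n\|r^{(0)}_n\| .
\]
\end{theorem}
\begin{proof}
Work in the rescaled variables. Since the propagators are contractions, $\max_n\|e_n^{(0)}\|\le\sum_n\|r^{(0)}_n\|$. Therefore
\[
\|e^{(0)}\|_{A_0}^2=\Rea\ip{r^{(0)}}{e^{(0)}}\le\Big(\sum_n\|r^{(0)}_n\|\Big)^2 .
\]
Fix $n$ and a unit vector $x\in V_0$. Let $y$ solve the adjoint system in which $A_0^*y$ equals $x$ at index $n$ and vanishes elsewhere. As $A_0^*$ is unit upper triangular, $y_n=x$, and so $\|y\|_{A_0}^2=\Rea\ip{y_n}{x}=1$. Now $\ip{e^{(k)}_n}{x}=\ip{A_0E_0^ke^{(0)}}{y}$, and \eqref{eq:level} applies with $\ell=0$. Undoing the rescaling costs at most a factor $e^{\beta+1}$.
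\end{proof}

\begin{remark}\label{rem:role}
The same proof works with unit weights on all levels and an exact sequential solve on level $L$. Convergence therefore comes from the disc condition and the cycle index. The role of the weights is to remove the sequential solve, which would be executed $\gamma^{L-1}$ times per cycle.
\end{remark}

\section{Verifying the Disc Condition}\label{sec:verify}

\subsection{Explicit schemes with coarsening in space and time}\label{sec:explicit}

Consider the system
\[
\partial_tu+\sum_{i=1}^dM_i(x,t)\,\partial_{x_i}u=M_0(x,t)u+f(x,t),
\qquad x\in\mathbb R^d/\mathbb Z^d,\quad t\in[0,1],
\]
with Hermitian $M_1,\dots,M_d$. Fix a rational mesh ratio $\lambda=\Delta t/h$, and take $\nu$ such that $\lambda\nu$ is an integer. Level $\ell$ has mesh size $h_\ell=\delta_\ell/(\lambda\nu)$, and $V_\ell$ carries the discrete $L^2$ norm. Every level uses the same scheme with the same mesh ratio.

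Let $p$ be odd and $q=p+1$. We make four assumptions, uniformly in $(x,t)$ and $\theta\in[-\pi,\pi]^d$.
\begin{itemize}
\item[(A1)] One step from time $t$ is an operator with a fixed finite stencil that equals $\sum_jC_j(x,t)T_h^j+O(h)$ in operator norm. Here $T_h^j$ is translation by $jh$, and the sum is finite. The matrices $C_j$ do not depend on $h$, have bounded $x$-derivatives up to order two, and are Lipschitz in $t$. The symbol is $\phi(\theta)=\sum_jC_je^{\ii j\cdot\theta}$.
\item[(A2)] $\|\phi(\theta)\|\le e^{-c|\theta|^q}$ for some $c>0$.
\item[(A3)] $\phi(\theta)=\exp(\ii\Omega(\theta)-Q(\theta))+O(|\theta|^{q+1})$. Here $\Omega(\theta)=-\lambda\sum_iM_i\theta_i$, and $Q$ is Hermitian and homogeneous of degree $q$, with $c|\theta|^qI\le Q(\theta)\le C|\theta|^qI$.
\item[(A4)] Either $\Omega(\theta)$ and $Q(\theta)$ commute, or distinct eigenvalues of $\Omega(\theta)$ differ by at least $c|\theta|$.
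\end{itemize}
Conditions (A2) and (A3) are norm versions of the hypotheses of Kreiss's stability theorem \cite{Kr}: dissipative of order $q$ and accurate of order $q-1$. Condition (A4) holds for scalar equations and for uniformly strictly hyperbolic systems. Three examples follow.
\begin{itemize}
\item The Lax--Friedrichs scheme with adjustable viscosity has $\phi=(1-\alpha\zeta)I-\ii\lambda\sum_iM_i\sin\theta_i$, where $\zeta=4\sum_i\sin^2(\theta_i/2)$. Suppose $\|\sum_iM_i\xi_i\|\le v|\xi|$ and $\lambda^2v^2<\alpha\le1/(4d)$. Then $\|\phi\|^2\le1-(\alpha-\lambda^2v^2)\zeta$ and $Q=\alpha|\theta|^2I-\Omega^2/2$. So the assumptions hold with $p=1$ for every symmetric system with smooth coefficients.
\item The upwind scheme for scalar advection satisfies them with $p=1$, if the velocity components are smooth and bounded away from zero and the CFL inequality is strict.
\item Take a three-stage third-order Runge--Kutta method, fourth-order central differences, and the artificial viscosity with symbol $-16\alpha\sum_i\sin^4(\theta_i/2)$. The symbol is normal, and the stability polynomial is at most $e^{\Rea z/2}$ in modulus for small $z$ with $\Rea z\le0$. So for small $\lambda,\alpha>0$ the assumptions hold with $p=3$ and $Q=\alpha\sum_i\theta_i^4I+\Omega^4/24$.
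\end{itemize}

Let $m$ be a power of two. For $J_\ell$ we apply, $\log_2m$ times, the tensor product of the orthogonal low-pass filter of Daubechies \cite{Da} with $q/2$ vanishing moments. For $p=1$ this is piecewise constant interpolation. We need the following properties. The map $J_\ell$ is an isometry with a fixed finite stencil. It sends the normalized coarse Fourier mode $\theta\in[-\pi,\pi]^d$ to a combination of the normalized fine modes $\theta_\alpha=(\theta+2\pi\alpha)/m$, $\alpha\in\{0,\dots,m-1\}^d$, with scalar coefficients that satisfy
\begin{equation}\label{eq:transfer}
\sum_\alpha|a_\alpha(\theta)|^2=1,\qquad\sum_{\alpha\ne0}|a_\alpha(\theta)|^2\le C|\theta|^q .
\end{equation}

\subsubsection{Frozen coefficients}

Fix $m$, and put $\kappa=m^p$ and $K=2\kappa$, so that $1/\rho=2\kappa/(2\kappa-1)\le2$. Freeze $(x,t)$ and write
\[
\psi=\phi(\theta)^\nu,\qquad f_\alpha=\phi(\theta_\alpha)^{m\nu},\qquad
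s=\nu|\theta|^q,\qquad\bar s=\min(1,s).
\]
Constants may now depend on $m$, but not on $\nu$, $\theta$, $x$ or $t$. We write $o(\bar s)$ for a quantity bounded by $\epsilon_\nu\bar s$, where $\epsilon_\nu\to0$ as $\nu\to\infty$, uniformly in $\theta,x,t$.

\begin{lemma}\label{lem:symbol}
Under (A2)--(A4) there is $c_1>0$ such that, for all sufficiently large $\nu$ and all $|\tau|\le1/\rho$,
\[
\|\psi+\tau(f_0-\psi)\|\le1-c_1\bar s .
\]
\end{lemma}
\begin{proof}
Both $\phi(\theta)$ and $\exp(\ii\Omega-Q)$ have norm at most $e^{-c|\theta|^q}$. Telescoping their $\nu$th powers gives
\[
\|\psi-e^{\nu(\ii\Omega-Q)}\|\le C|\theta|\,se^{-cs}=C\nu^{-1/q}s^{1+1/q}e^{-cs}=o(\bar s).
\]
Since $m\Omega(\theta/m)=\Omega(\theta)$ and $mQ(\theta/m)=Q(\theta)/\kappa$, the same argument gives $f_0=e^{\nu(\ii\Omega-Q/\kappa)}+o(\bar s)$. Let
\[
U=e^{\ii\nu\Omega},\qquad H=\int_0^\nu e^{-\ii r\Omega}Qe^{\ii r\Omega}\,dr\ \ge\ csI .
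\]
For $\sigma\in\{1,1/\kappa\}$ we have
\begin{equation}\label{eq:avg}
e^{\nu(\ii\Omega-\sigma Q)}=Ue^{-\sigma H}+o(\bar s).
\end{equation}
This is an identity if $\Omega$ and $Q$ commute. The other case of (A4) is treated in Appendix~\ref{app:avg}.

The matrix $U$ is unitary and $H$ is Hermitian, so it remains to consider an eigenvalue $\mu\ge cs$ of $H$. From $1-e^{-\mu}\le\kappa(1-e^{-\mu/\kappa})$ we get $0\le e^{-\mu/\kappa}-e^{-\mu}\le(1-1/\kappa)(1-e^{-\mu})$. Hence
\[
|e^{-\mu}+\tau(e^{-\mu/\kappa}-e^{-\mu})|\le1-\frac{1-e^{-\mu}}{2\kappa-1}\le1-2c_1\bar s
\]
for a suitable $c_1>0$. For large $\nu$, the $o(\bar s)$ terms are at most $c_1\bar s$.
\end{proof}

We now include the transfer operators. On the span of the modes $\theta_\alpha$, the frozen operator $\Psi+\tau(F-\Psi)$ is the block matrix
\[
T=(1-\tau)\big(a_\alpha\overline{a_{\alpha'}}\,\psi\big)_{\alpha,\alpha'}+\tau\operatorname{diag}(f_\alpha).
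\]
Split the indices into $\alpha=0$ and $\alpha\ne0$. We have $|1-\tau|\le3$ and $|\theta|^q\|\psi\|\le se^{-cs}/\nu=o(\bar s)$. For $\alpha\ne0$, the frequency $\theta_\alpha$ has distance at least $\pi/m$ from $2\pi\mathbb Z^d$, so $f_\alpha\to0$ uniformly as $\nu\to\infty$. By \eqref{eq:transfer} and Lemma~\ref{lem:symbol}, for large $\nu$,
\[
\|T_{00}\|\le1-\tfrac12c_1\bar s,\qquad
\|T_{01}\|^2,\ \|T_{10}\|^2=o(\bar s),\qquad
\|T_{11}\|\le\tfrac12 .
\]
For $0\le a\le1$ and $b\ge0$, the matrix $\left(\begin{smallmatrix}a&b\\b&1/2\end{smallmatrix}\right)$ has norm at most one if $b^2\le(1-a)/2$. Thus $\|T\|\le1$ for large $\nu$. In other words, every frozen operator $\Psi+\tau(F-\Psi)$ with $|\tau|\le1/\rho$ is a contraction.

\subsubsection{Variable coefficients}

\begin{theorem}\label{th:explicit}
Assume (A1)--(A4), and let $m$ be a power of two. For every sufficiently large $\nu$ with $\lambda\nu\in\mathbb N$, the hierarchy satisfies the disc condition with $K=2m^p$ and a constant $\beta$ independent of $N$.
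\end{theorem}
\begin{proof}
Fix $\nu$ as above; constants may now depend on it. Let $h=h_\ell$ and $X=\Psi_{\ell,n}+\tau(F_{\ell,n}-\Psi_{\ell,n})$. Let $X_z$ be the same operator with coefficients frozen at the point $z$ and at the start of the time interval. Each $X_z$ is a contraction by the discussion above. Its matrix entries $X_z(x,x')$ vanish unless $|x-x'|\le Ch$, and have bounded $z$-derivatives up to order two.

The operator $X$ is built from a bounded number of steps and transfers. By (A1), it differs by $O(h)$ in norm from the operator with entries $X_x(x,x')$. Lemma~\ref{lem:freeze} in the appendix gives $\|X\|\le1+Ch$, uniformly for $|\tau|\le1/\rho$. The same argument with (A2) gives $\|\Phi_{\ell,n}\|\le1+Ch$. Since $h=\delta_\ell/(\lambda\nu)$, the claim follows.
\end{proof}

\subsection{Implicit schemes with coarsening in time only}\label{sec:implicit}

This is the setting of \cite{Su}. Let $u'=Gu+f(t)$, where the constant matrix $G$ is dissipative: $\Rea\ip{Gv}{v}\le0$ for all $v$. It need not be normal or diagonalizable. Let $J_\ell=I$ and $\Phi_{\ell,n}=\mathcal R(\delta_\ell G/\nu)^\nu$, where $\mathcal R$ is the stability function of a Runge--Kutta scheme with real coefficients. We assume:
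\begin{itemize}
\item[(B)] $\mathcal R$ is A-stable, approximates $e^z$ to exact order $p$ with $p$ odd, and is strictly damping: $|\mathcal R(\ii y)|<1$ for real $y\ne0$, and $|\mathcal R(\infty)|<1$.
\end{itemize}
Backward Euler, the Radau IIA schemes, and the schemes SDIRK-23 and SDIRK-33 of \cite{Su} satisfy (B).

\begin{theorem}\label{th:implicit}
Assume (B), and let $m\ge2$. There is $\nu_0$, depending only on $\mathcal R$ and $m$, such that for $\nu\ge\nu_0$ the disc condition holds with $K=2m^p$ and $\beta=0$, for every dissipative $G$ and every $N$.
\end{theorem}
\begin{proof}
Since $q=p+1$ is even, $\mathcal R(\ii\theta)=\exp(\ii\theta-c_0\theta^q)+O(|\theta|^{q+1})$ with $c_0$ real and nonzero. A-stability gives $c_0>0$, and strict damping then gives $|\mathcal R(\ii\theta)|\le\exp(-c\min(1,|\theta|^q))$ for all real $\theta$. Put
\[
\varphi_\tau(z)=(1-\tau)\mathcal R(z)^\nu+\tau\mathcal R(z/m)^{m\nu}.
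\]
The proof of Lemma~\ref{lem:symbol} applies to $\phi(\theta)=\mathcal R(\ii\theta)$ on $|\theta|\le\pi$, and shows that $|\varphi_\tau(\ii\theta)|\le1$ there for large $\nu$. On $|\theta|\ge\pi$, both powers tend to zero uniformly as $\nu\to\infty$. By the maximum principle, $|\varphi_\tau|\le1$ on $\Rea z\le0$.

Von Neumann's theorem \cite[Section IV.11]{HW} states that a rational function bounded by one on $\Rea z\le0$ maps dissipative matrices to contractions. We apply it to $\varphi_\tau$ and to $\mathcal R$.
\end{proof}

\section{Results}\label{sec:results}

\subsection{Work and depth of the anchored cycle}

We measure work relative to sequential time stepping. For the upper bound on depth, we let each sweep finish before the next begins, and count the steps and transfers that are performed in succession. In the implicit case, one application of the scheme is one unit of cost.

\begin{theorem}\label{th:cost}
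Assume either (A1)--(A4) in dimension $d$, or (B), in which case put $d=0$. For every $\varepsilon>0$ there are $m$, $\nu$, $C$ and $\varrho<1$ such that the following holds for all $N_t=\nu N$ with $N\ge m$ a power of $m$. The anchored cycle with $K=2m^p$ and parameters \eqref{eq:param} satisfies
\[
\max_n\|e^{(k)}_n\|\le C\varrho^k\sum_n\|r_n^{(0)}\| .
\]
One cycle has depth at most $CN_t^{p/(p+1)+\varepsilon}$. Its work, relative to sequential time stepping, is at most
\[
C\quad\text{if }p\le d,\qquad\qquad CN_t^{(p-d-1)/(p+1)+\varepsilon}\quad\text{if }p\ge d+1 .
\]
Under (B), the constants do not depend on $G$.
\end{theorem}
\begin{proof}
For any power of two $m$, choose $\nu$ by Theorem~\ref{th:explicit} or~\ref{th:implicit}. Theorem~\ref{th:main} gives the error bound with $\varrho=1-1/(4m^p)$.

A cycle performs $\gamma^\ell$ iterations on level $\ell<L$. Apart from its recursive call, each has depth $O(m\nu)$ and relative work $O(m^{-(d+1)\ell})$. So, up to constants that depend on $m$ and $\nu$, the depth is at most $\gamma^{L-1}$ and the relative work is at most $\sum_{\ell<L}(\gamma/m^{d+1})^\ell$.

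The cycle index does not depend on $\nu$, and $\gamma=O(m^p\log m)$. Since $(Km)^{L-1}<2N$, we have $b^{L-1}\le(2N)^{\log b/\log(Km)}$ for every $b\ge1$. As $m\to\infty$,
\[
\frac{\log\gamma}{\log(Km)}\to\frac p{p+1},\qquad
\frac{\log(\gamma/m^{d+1})}{\log(Km)}\to\frac{p-d-1}{p+1}.
\]
If $p\le d$, then $\gamma<m^{d+1}$ for large $m$, and the sum is bounded. If $p\ge d+1$, the sum is at most $L(\gamma/m^{d+1})^{L-1}$, with $L\le\log_mN$. It remains to fix $m$ large enough.
\end{proof}

\subsection{Lower bounds for all scalar weights}

Take $g=(u_0,0,\dots,0)$ and a zero initial guess. A \emph{weighted method} is any finite computation that starts from $u_0$, placed at time $0$ on level $0$, and forms new vectors by three operations:
\begin{itemize}
\item a step $\Phi_{\ell,n}$ from one time point of a level to the next;
\item a transfer $J_\ell$ or $J_\ell^*$ at a time point shared by two levels;
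\item a linear combination of vectors at one time point of one level.
\end{itemize}
The coefficients are arbitrary complex numbers, and may depend on the problem and the data. A \emph{chain} is a sequence of vectors in which each is an operand for the next. The depth is the largest number of steps in a chain.

This class contains the weighted F- and C-relaxations of \cite{Su} of every degree, with weights that vary by level or by iteration. It also contains anchoring, all cycle shapes, nested iteration and Krylov acceleration. It does not contain modified coarse operators such as those of \cite{DFFKM,DFKS}.

A \emph{standard $\gamma$-cycle} is a weighted method with some coarsest level $L\ge1$, of the following form. An iteration on level $\ell<L$ consists of at most $b$ sweeps over the F- or C-points, residual evaluations included, and $\gamma\ge1$ iterations on level $\ell+1$. Level $L$ is instead solved by sequential time stepping. If each operation finishes before the next begins, $k$ such cycles take parallel time
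\begin{equation}\label{eq:time}
\mathcal T\ge k\gamma^{L-1}N/m^L .
\end{equation}

\subsubsection{Coarsening in space and time}

The argument uses modes that the coarse grids cannot see, as does the two-level norm bound of Angel, G\"otschel and Ruprecht \cite{AGR}.

\begin{theorem}\label{th:lower}
Consider the hierarchy of Section~\ref{sec:explicit}, with any fixed admissible $m$ and $\nu$, for a scheme with constant $C_j$ and no $O(h)$ term. Let $N$ be large. Suppose that a weighted method achieves $\max_n\|e_n\|<\frac12\|u_0\|$ for every $u_0\ne0$.
\begin{itemize}
\item[(a)] Its depth is at least $cN^{p/(p+1)}$ for some $u_0$.
\item[(b)] If it consists of $k$ standard $\gamma$-cycles, run without pipelining, then $k\,\mathcal T\ge cN$. If $\gamma=1$, then also $k\ge c\min(m^{pL},N^{p/(p+1)})$.
\end{itemize}
Here $c>0$ depends only on the scheme, $m$, $\nu$ and, in (b), on $b$.
\end{theorem}
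\begin{proof}
For $1\le j\le\log_mN$, let $u_0$ be a constant nonzero vector times $\exp(2\pi\ii x_1/h_j)$. Translation by $h_{j-1}$ in direction $x_1$ multiplies $u_0$ by $e^{2\pi\ii/m}$, and translation by $h_{j-1}$ in the other directions fixes it. All operations within levels $0,\dots,j-1$ preserve these properties. On level $j-1$, they characterize the Fourier mode with frequency $(2\pi/m,0,\dots,0)$, and \eqref{eq:transfer} with $\theta=0$ shows that $J_{j-1}^*$ annihilates this mode. By induction over the computation, every vector on a level $\ell\ge j$ is zero. So every nonzero vector is reached from $u_0$ by a chain whose steps all lie on levels below $j$.

By (A3), the smallest singular value of $\phi(\theta)$ is at least $e^{-C|\theta|^q}$ for small $\theta$. On the fine grid, $u_0$ has $|\theta|=2\pi/m^j$. Hence there are constants $j_0\ge1$ and $c_0>0$, with $c_0m^{qj_0}\ge1$, such that for $j\ge j_0$ the exact solution satisfies
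\[
\|u_n\|\ge\tfrac12\|u_0\|\qquad\text{at }n=n_j:=\min(N,\lfloor c_0m^{qj}\rfloor).
\]
The computed value at $n_j$ must therefore be nonzero. Let $j_*$ be the least $j\ge j_0$ with $c_0m^{qj}\ge N$. For large $N$, the number $m^{qj_*}$ is comparable to $N$, we have $j_*\le\log_mN$, and $n_j\ge cm^{qj}$ for $j_0\le j\le j_*$.

(a) Take $j=j_*$. A step on level $\ell$ advances the fine time index by $m^\ell$. So the depth is at least $N/m^{j_*-1}\ge cN^{1-1/q}$.

(b) If $L<j_0$, both claims follow from \eqref{eq:time} and $k\ge1$. Otherwise take $j=\min(L,j_*)$. A sweep contributes at most $m$ steps to a chain. So a chain on the levels below $j$ advances the index by at most $\sum_{\ell<j}k\gamma^\ell bm^{\ell+1}\le2kb\gamma^{j-1}m^j$. This must be at least $n_j$, whence
\begin{equation}\label{eq:visits}
k\gamma^{j-1}\ge cm^{pj}.
\end{equation}
For $\gamma=1$ this is the second claim.

If $L\le j_*$ or $\gamma\ge m$, then \eqref{eq:time} and \eqref{eq:visits} give $\mathcal T\ge k\gamma^{j-1}N/m^j\ge cN$. In the remaining case $j=j_*$ and $\gamma<m$. Since $L\le\log_mN$ and $\log_mN\ge2j_*-C$, inequality \eqref{eq:time} gives $\mathcal T\ge(k/m)\gamma^{\log_mN}\ge ck\gamma^{2j_*}$. By \eqref{eq:visits} and $2p\ge q$, we conclude that $k\mathcal T\ge cm^{2pj_*}\ge cN$.
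\end{proof}

Part (a) shows that the depth exponent in Theorem~\ref{th:cost} is optimal. Inequality \eqref{eq:visits} shows that a level-independent iteration count requires $\gamma\ge m^p$, so our cycle index is optimal up to a factor $O(\log m)$.

Part (b) says that a standard cycle with a bounded number of iterations has bounded speedup, whereas the anchored cycle has speedup at least of order $N_t^{1/(p+1)-\varepsilon}$. Part (b) does not cover pipelined execution \cite{Au}, in which successive coarsest solves overlap. By Remark~\ref{rem:role}, pipelining is a possible alternative to anchoring. Part (a) covers both.

\subsubsection{Coarsening in time only}

\begin{theorem}\label{th:lowerRK}
Assume (B), and fix $m$ and $\nu$. For large $N$ there are a skew-Hermitian matrix $G$ and a vector $u_0$ such that every weighted method with $\|e_N\|<\frac16\|u_0\|$ has depth at least $cN^{p/(p+1)}/\log N$. A standard V-cycle with $b$ and $N_L$ bounded needs at least $cN^{p/(p+1)}/\log N$ iterations to reach this accuracy.
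\end{theorem}
\begin{proof}
For a small constant $c'>0$, we have $|\mathcal R(\ii y)|^{N_t}\ge\frac12$ on $0\le y\le c'N_t^{-1/q}$. On this interval the argument of $\mathcal R(\ii y)$ is $y+O(y^2)$. So it contains points $0=y_0<\dots<y_M$, with $M\ge cN^{1-1/q}$, at which $\mathcal R(\ii y_j)^{N_t}$ is real, has sign $(-1)^j$, and has modulus at least $\frac12$. Take $G=\operatorname{diag}(\ii N_ty_j)$ and $u_0=(1,\dots,1)^T$.

Let $d_\ell$ be the largest number of level-$\ell$ steps in any chain. By induction over the computation, the value returned at the final time is $(\varphi(\ii y_j))_j$, where $\varphi$ is a rational function with no poles on the imaginary axis. Its degree $n$ satisfies $n\le\nu\deg(\mathcal R)\sum_\ell d_\ell$, because the product of the denominators of the level propagators, raised to the powers $d_\ell$, is a common denominator for all vectors. The function $\Rea\varphi(\ii y)$ therefore changes sign at most $2n$ times.

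Consider the disjoint pairs $(y_0,y_1),(y_2,y_3),\dots$, of which there are at least $M/2$. If both components of the error in a pair are smaller than $\frac12$, then $\Rea\varphi(\ii y)$ changes sign inside that pair. If $n\le M/8$, at least $M/4$ pairs thus contain an error of size at least $\frac12$, and
\[
\|e_N\|^2\ge M/16\ge\|u_0\|^2/32 .
\]
This contradicts the assumption, so $\sum_\ell d_\ell\ge cN^{p/(p+1)}$. There are $O(\log N)$ levels, and each $d_\ell$ is at most the depth. For $k$ V-cycles as in the statement, $d_\ell\le Ck$.
\end{proof}

For backward Euler, this is the square root growth, up to a logarithm, that the iteration counts of \cite{Su} suggest. Our matrix $G$ is not their model problem, but the theorem shows that no relaxation weights can remove this growth uniformly over skew-Hermitian problems.

\section{Conclusions}

We determined the best depth exponent that scalar weights can give rediscretized MGRIT, for the dissipative schemes of odd order $p$ described by (A1)--(A4) and (B). It is $p/(p+1)$. Relaxation weights cannot make the V-cycle scalable on these classes. Anchored relaxation with a cycle index of about $m^p$ gives mesh-independent convergence and attains the exponent up to any $\varepsilon>0$. For explicit schemes with $p\le d$ it does so with linear work, for coefficients that vary smoothly in space and time.

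The proofs need large $m$, $\nu$ and $\gamma$, and we do not know how small these can be in practice. Schemes of even order, nonperiodic boundaries with spatial coarsening, and nonlinear problems are not covered. Theorem~\ref{th:main} applies to any linear hierarchy for which the disc condition can be verified.

\appendix
\section{Auxiliary Estimates}

\subsection{Injection to the C-points}

The construction below is the standard isometric dilation of a sequence of contractions.

\begin{lemma}\label{lem:inject}
In the notation of Section~\ref{sec:method}, $\|R_Iu\|_{\At}^2\le m\|u\|_{A_\ell}^2$.
\end{lemma}
\begin{proof}
Write $\Theta_n=\Theta_{\ell,n}$, and for $i\le n$ put
\[
d_{i,n}=\|u_i\|^2+\|u_n\|^2-2\Rea\ip{\Theta_n\cdots\Theta_{i+1}u_i}{u_n}.
\]
Then
\[
2\|u\|_{A_\ell}^2=\|u_0\|^2+\|u_{N_\ell}\|^2+\sum_nd_{n-1,n},\qquad
2\|R_Iu\|_{\At}^2=\|u_0\|^2+\|u_{N_\ell}\|^2+\sum_nd_{mn-m,mn}.
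\]
It suffices to prove $d_{0,m}\le m\sum_{n=1}^md_{n-1,n}$, as the other intervals are alike.

Let $S_j=(I-\Theta_j^*\Theta_j)^{1/2}$. For $0\le n\le m$ define $Y_n:V_\ell\to V_\ell^{m+1}$ as follows. The components $j=1,\dots,n$ of $Y_nx$ are zero, the components $j=n+1,\dots,m$ are $S_j\Theta_{j-1}\cdots\Theta_{n+1}x$, and the last component is $\Theta_m\cdots\Theta_{n+1}x$. By telescoping, $Y_n$ is an isometry. For $i\le n$, the vector $Y_ix$ agrees with $Y_n\Theta_n\cdots\Theta_{i+1}x$ in all components after the $n$th. Hence $d_{i,n}=\|Y_iu_i-Y_nu_n\|^2$. The triangle and Cauchy--Schwarz inequalities finish the proof.
\end{proof}

\subsection{Proof of \eqref{eq:avg} for separated eigenvalues}\label{app:avg}

Let $Q_r=e^{-\ii r\Omega}Qe^{\ii r\Omega}$ and $Y(r)=e^{-\ii r\Omega}e^{r(\ii\Omega-\sigma Q)}$. Then $Y'=-\sigma Q_rY$, $Y(0)=I$ and $\|Y\|\le1$. We bound $\Delta=\|Y(\nu)-e^{-\sigma H}\|$ in three ways.

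First, both matrices equal $I-\sigma H+O(s^2)$, so $\Delta\le Cs^2$. Second, both have norm at most $e^{-cs/\kappa}$, so $\Delta\le2e^{-cs/\kappa}$.

Third, let $\bar Q=\sum_a\Pi_aQ\Pi_a\ge0$, where the $\Pi_a$ are the spectral projections of $\Omega$. The blocks of $Q_r-\bar Q$ oscillate with frequencies at least $c|\theta|$. Thus $W(r)=\int_0^r(Q_{r'}-\bar Q)\,dr'=O(|\theta|^p)$, uniformly in $r$. The matrix $\widetilde Y=(I+\sigma W)Y$ satisfies
\[
\widetilde Y'=-\sigma\bar Q\widetilde Y+\sigma^2(\bar QW-WQ_r)Y .
\]
So $\widetilde Y(\nu)=e^{-\sigma\nu\bar Q}+O(s|\theta|^p)$. Since $H=\nu\bar Q+W(\nu)$, and both $H$ and $\bar Q$ are positive semidefinite, we obtain $\Delta\le C(1+s)|\theta|^p$.

Given $\epsilon>0$, the first two bounds give $\Delta\le\epsilon\bar s$ for $s$ outside some interval $[s_0,s_1]\subset(0,\infty)$. Inside it, $|\theta|\le(s_1/\nu)^{1/q}$, and the third bound gives $\Delta\le\epsilon\bar s$ for large $\nu$. \qed

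\subsection{Freezing the coefficients}

The next lemma is a form of the Lax--Nirenberg theorem \cite{LN}. We include a proof because our frozen operators contain grid transfers.

\begin{lemma}\label{lem:freeze}
For each point $z$ of the torus, let $X_z$ be a contraction on the vector-valued functions on a periodic grid of mesh size $h$. Suppose that its block entries $X_z(x,x')$ vanish for $|x-x'|>bh$, and that they and their $z$-derivatives up to order two are bounded by $b$. Then the operator with entries $X_x(x,x')$ has norm at most $1+Ch$, where $C$ depends only on $b$ and $d$.
\end{lemma}
\begin{proof}
The norm is bounded by a constant, so we may assume that $h$ is small. Choose a smooth, real, even function $\chi$, supported in the unit ball, with $\int\chi^2=1$. Put $\chi_z(x)=h^{-d/4}\chi((x-z)/\sqrt h)$ and $\widetilde X=\int\chi_zX_z\chi_z\,dz$. Since $\int\chi_z(x)^2\,dz=1$,
\[
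|\ip{\widetilde Xu}{v}|\le\int\|\chi_zu\|\,\|\chi_zv\|\,dz\le\|u\|\,\|v\| .
\]
The entries of $\widetilde X$ are $\int\chi_z(x)\chi_z(x')X_z(x,x')\,dz$. The weight $z\mapsto\chi_z(x)\chi_z(x')$ is even about the midpoint $\bar x$ of $x$ and $x'$, and is supported within distance $\sqrt h$ of it. Its $L^1$ norm is at most one. Its integral is
\[
1-\tfrac12\int\big(\chi_z(x)-\chi_z(x')\big)^2dz=1+O(|x-x'|^2/h)=1+O(h).
\]
Expand $X_z$ about $z=\bar x$. The linear term integrates to zero, so
\[
\widetilde X(x,x')=X_{\bar x}(x,x')+O(h)=X_x(x,x')+O(h).
\]
Each row and column has a bounded number of nonzero entries. The two operators therefore differ by $O(h)$ in norm.
\end{proof}

\end{document}
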